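# Battery Swapping Assignment for Electric Vehicles: A Queue Ticket Approach

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper gives a short proof of the theorem of You, Pang, Chen, Low and Sun that their optimal station assignment problem for electric vehicle (EV) battery swapping can be solved in polynomial time. We match EVs to numbered queue tickets instead of batteries. One formula gives all edge weights, and the reduction is correct because the $\ell$-th smallest of a set of distinct positive integers is at least $\ell$. The model is unchanged, including past assignments, negative stock and driving ranges. We also prove the matching algorithm correct, so the argument depends on no outside result.**

## I. Introduction

Battery swapping returns an electric taxi to service within minutes, provided that a charged battery is ready when the taxi arrives. A fleet operator must therefore weigh the trip to a station against the queue there. Each decision affects that queue in every time slot from the arrival onward.

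You, Pang, Chen, Low and Sun [1] model this tradeoff as a binary program and show that it is polynomial-time solvable. They rewrite it as a mixed integer linear program and then match EVs to individual batteries. Their graph also contains previously assigned EVs, dummy EVs and dummy batteries. Its weights are defined in six cases, and its correctness rests on converting station congestion into individual waiting times. A sequel [2] develops an online algorithm from the matching approach.

The shortest earlier route we know comes from constraint optimization. Cooper and Živný [3], [4] minimize sums of convex cardinality costs over laminar families of variable–value pairs. This covers the problem of [1], because the EV–station pairs that produce an arrival at a given station by a given time form such a family. Specialized to battery swapping, their proof builds a network with a chain of time nodes for each station and convex arc costs. It then identifies assignments with integral flows and invokes an algorithm for integral minimum cost flow.

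Our proof needs neither battery vertices nor a flow network. Specifically, each station offers tickets numbered $1,2,\dots$. From its arrival onward, an EV pays one unit for each slot in which its number exceeds the station's projected stock. Up to a fixed constant, these payments never undercount congestion, and they count it exactly when tickets are issued in order of arrival. This is the whole reduction. What remains is ordinary weighted bipartite matching, which is itself a special case of the problem (Remark 2).

The ingredients have a history. Matching jobs to numbered positions on machines is due to Horn [5] and to Bruno, Coffman and Sethi [6]; see also [7]. Splitting a convex cost into its increments is standard and is used in [3], [8]. The projected stock is taken from [1]. The matching algorithm is the Hungarian method [9], described with ascending prices in the spirit of [10]. Our contribution is the weight formula (6), with the observation that one numbering is exact for all time slots at once.

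Section II recalls the model and Section III proves the theorem. Section IV works through a small instance, and Section V concludes.

## II. Problem Formulation

We use the model of [1]. There are EVs $\mathbb I=\{1,\dots,I\}$ to be assigned, stations $\mathbb J=\{1,\dots,J\}$, and time slots $\mathbb T^+=\{1,\dots,T_m\}$. Write $1(\cdot)$ for an indicator and $\langle z\rangle^+=\max\{z,0\}$.

### A. Decision variables, states, and constraints

The variable $M_{ij}$ records whether EV $i$ goes to station $j$:

$$\sum_{j\in\mathbb J}M_{ij}=1\quad(i\in\mathbb I),\qquad M_{ij}\in\{0,1\}. \tag{1}$$

If sent to $j$, EV $i$ arrives in slot $\tau_{ij}\in\mathbb T^+$. Station $j$ starts with an integer stock $n_j(0)=n_j^0$. In slot $t$ it gains $c_j(t)$ charged batteries and receives $e_j(t)$ EVs from past assignments. Both counts are given, and the stock evolves as

$$n_j(t)=n_j(t-1)+c_j(t)-e_j(t)-\sum_{i\in\mathbb I}M_{ij}\,1(t=\tau_{ij}). \tag{2}$$

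A negative stock counts waiting EVs. EV $i$ has driving range $rs_i\ge0$ and is at distance $d_{ij}$ from station $j$, so

$$d_{ij}M_{ij}\le rs_i. \tag{3}$$

We say that $i$ *can reach* $j$ if $d_{ij}\le rs_i$.

### B. Optimal station assignment problem

Sending $i$ to $j$ costs $\alpha_{ij}$. Since $M$ determines the stocks, the problem is

$$\min_M\ F(M):=\sum_{i,j}\alpha_{ij}M_{ij}+\sum_{j\in\mathbb J}\sum_{t\in\mathbb T^+}\langle-n_j(t)\rangle^+\qquad\text{s.t. (1), (2), (3).} \tag{4}$$

As usual, the data are rational numbers written in binary, with $c_j(t)$ and $e_j(t)$ listed for each station and slot.

## III. Polynomial-time Solution

***Theorem 1*** (You et al. [1]): *Problem (4) can be solved in polynomial time.*

The problem is infeasible exactly when some EV can reach no station. We check this first and assume feasibility from now on. Section III-A writes congestion as a count, and Section III-B reduces the problem to matching. Section III-C supplies the classical matching algorithm and may be skipped by readers who know it.

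### A. Reformulation as a count

Let $\tilde n_j(t):=n_j^0+\sum_{\kappa=1}^t\big(c_j(\kappa)-e_j(\kappa)\big)$ be the *projected stock*, an integer independent of $M$. Let $m_j(t)$ be the number of EVs that $M$ sends to $j$ and that arrive by slot $t$. Summing (2) gives $-n_j(t)=m_j(t)-\tilde n_j(t)$.

For integers $k$ and $z$ we have $\langle k-z\rangle^+-\langle k-1-z\rangle^+=1(k>z)$. Taking $z=\tilde n_j(t)$ and summing over $k=1,\dots,m_j(t)$ yields

$$F(M)=C+\sum_{i,j}\alpha_{ij}M_{ij}+\sum_{j,t}\ \sum_{k=1}^{m_j(t)}1\big(k>\tilde n_j(t)\big), \tag{5}$$

where $C:=\sum_{j,t}\langle-\tilde n_j(t)\rangle^+$ is a constant.

### B. Reduction to bipartite matching

A *ticket* is a pair $(j,k)$ with $j\in\mathbb J$ and $k\in\{1,\dots,I\}$. Join EV $i$ to every ticket of every station that it can reach, with weight

$$\omega_{i,(j,k)}:=\alpha_{ij}+\sum_{t=\tau_{ij}}^{T_m}1\big(k>\tilde n_j(t)\big). \tag{6}$$

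A *matching* $x$ gives every EV one adjacent ticket, with no ticket used twice. Let $\omega(x)$ be its total weight. Sending each EV to the station on its ticket defines a feasible assignment $M^x$.

***Lemma 1:*** *Every matching $x$ satisfies $F(M^x)\le C+\omega(x)$. Every feasible assignment equals $M^x$ for some matching $x$ that attains equality.*

*Proof:* Let $K_j(t)$ be the set of ticket numbers held by the EVs that arrive at $j$ by slot $t$ under $M^x$. Adding up (6) slot by slot gives

$$\omega(x)=\sum_{i,j}\alpha_{ij}M^x_{ij}+\sum_{j,t}\ \sum_{k\in K_j(t)}1\big(k>\tilde n_j(t)\big). \tag{7}$$

The set $K_j(t)$ consists of $m_j(t)$ distinct positive integers, so its $\ell$-th smallest element is at least $\ell$. Hence each inner sum in (7) is at least the corresponding sum in (5), which proves the inequality.

Given a feasible assignment, let each station issue tickets $1,2,\dots$ to its EVs in order of arrival, breaking ties arbitrarily. Then $K_j(t)=\{1,\dots,m_j(t)\}$ for all $j$ and $t$, and the inner sums coincide. ∎

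Now let $x^*$ be a matching of minimum weight. For any feasible $M$, take the matching $x$ from the second statement of the lemma. Then

$$F(M^{x^*})\le C+\omega(x^*)\le C+\omega(x)=F(M).$$

Thus $M^{x^*}$ solves (4). The graph has $I$ EVs and $IJ$ tickets, and its weights take $O(I^2JT_m)$ arithmetic operations to compute.

*Remark 1:* Past assignments enter only through $\tilde n_j(t)$, which may be negative and need not be monotone in $t$. To obtain a *perfect* matching instance, as in [1], add $IJ-I$ vertices joined to all tickets at weight zero. Our proof does not need them.

*Remark 2:* Any algorithm for (4) also solves weighted bipartite matching. Given a nonnegative $N\times N$ matrix $w$ with entry sum $W$, take $I=J=N$, $T_m=1$, $\tilde n_j(1)=1$ and $\alpha_{ij}=w_{ij}/(1+W)$, with all stations in range. A one-to-one assignment costs its $w$-weight divided by $1+W$, which is less than $1$. Any other assignment costs at least $1$.

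### C. Hungarian algorithm

It remains to find $x^*$. Give each ticket $b$ a price $p_b\ge0$. An adjacent ticket $b$ *costs* EV $i$ the amount $\omega_{ib}+p_b$. Let $u_i$ be the least such cost at the current prices, and call the tickets attaining it *best* for $i$. We serve the EVs one at a time and maintain the following invariant.

**(H)** *Every held ticket is best for its holder, and every free ticket has price zero.*

Once all EVs hold tickets, the resulting matching $x$ has minimum weight. Indeed, for any matching $y$,

$$\omega(x)+\sum_bp_b=\sum_iu_i\le\omega(y)+\sum_bp_b .$$

**Algorithm 1.** Start with all tickets free and all prices zero. For each EV $a=1,\dots,I$, set $R=\{a\}$ and $S=\emptyset$, and do the following.

1. *Price update.* Among edges $(i,b)$ with $i\in R$ and $b\notin S$, choose one minimizing $\Delta:=\omega_{ib}+p_b-u_i\ge0$. Raise every price in $S$ by $\Delta$ and record $\pi(b):=i$. If $b$ is held, add $b$ to $S$, add its holder to $R$, and repeat this step.
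2. *Matching augmentation.* Now $b$ is free. Give it to $\pi(b)$. If this EV thereby releases a ticket $b'$, give $b'$ to $\pi(b')$, and continue until $a$ has a ticket.

*Correctness.* During Step 1 fewer than $I$ tickets are held, and $S$ contains only held tickets. Since $a$ has at least $I$ neighbors, the required edge exists. Each repetition enlarges $S$, so the step runs at most $I$ times for each $a$.

We claim that Step 1 preserves (H) and keeps every ticket $b'$ recorded while serving $a$ best for $\pi(b')$. Let $u$ denote the values before a price update. After the update, every adjacent ticket costs an EV $h\in R$ at least $u_h+\Delta$. For tickets in $S$ this holds because their prices rose by $\Delta$, and for the others it holds by the choice of $\Delta$. So a ticket in $S$ that was best for $h$ stays best, and the chosen ticket $b$ becomes best for $i$. A holder outside $R$ has its ticket outside $S$. That ticket stays best, since its price is unchanged and no price falls. Free tickets keep price zero. This proves the claim.

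For each $b'\in S$, the EV $\pi(b')$ entered $R$ before the holder of $b'$ did. Step 2 therefore passes through successively earlier members of $R$ and ends at $a$. Each of these EVs receives a best ticket, and every previously held ticket is still held afterward. Thus (H) is preserved.

*Running time.* There are at most $I^2$ price updates, each scanning at most $I^2J$ edges. The total is $O(I^4J)$ arithmetic operations.

The numbers also stay short. All weights and prices are integer multiples of $1/D$, where $D$ is the product of the denominators of the $\alpha_{ij}$. During Step 1 every station $j$ has a free ticket $(j,k')$. If $i$ holds $(j,k)$, then (H) gives

$$0\le p_{(j,k)}\le\omega_{i,(j,k')}-\omega_{i,(j,k)}\le T_m .$$

Hence all numbers have polynomial bit length, and Theorem 1 is proved. ∎

## IV. Numerical Results

The following instance can be checked by hand and is not part of the proof. Take $I=3$, $J=2$ and $T_m=3$, with both stations in range of every EV and $\alpha_{ij}=\tau_{ij}$. Let the projected stocks be $\tilde n_1=(1,-1,2)$ and $\tilde n_2=(0,1,1)$, so that $C=1$. The table lists the arrival slots and the ticket weights (6).

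| EV | $\tau_{i1}$ | $\tau_{i2}$ | (1,1) | (1,2) | (1,3) | (2,1) | (2,2) | (2,3) |
|---|---|---|---|---|---|---|---|---|
| 1 | 1 | 2 | 2 | 3 | 4 | **2** | 4 | 4 |
| 2 | 1 | 3 | **2** | 3 | 4 | 3 | 4 | 4 |
| 3 | 2 | 3 | 3 | **3** | 4 | 3 | 4 | 4 |

The bold matching gives each EV a ticket of least weight, so it is optimal and (4) has value $C+7=8$. Direct evaluation agrees: the EV cost is $5$, and the stocks $n_1=(0,-3,0)$ and $n_2=(0,0,0)$ give congestion $3$. Sending every EV to the station it reaches soonest costs $4+6=10$.

If EVs 2 and 3 exchange tickets, the assignment is unchanged but the weight rises by one. The inequality in Lemma 1 can therefore be strict when tickets are out of arrival order.

## V. Conclusion

We have reproved the theorem of [1] for the full model by matching EVs to queue tickets. The reduction consists of the weight formula (6) and a term-by-term comparison of (5) with (7). The coupling across time slots disappears because numbering the EVs in order of arrival minimizes the charge in every slot simultaneously.

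## References

[1] P. You, J. Z. F. Pang, M. Chen, S. H. Low, and Y. Sun, "Battery swapping assignment for electric vehicles: A bipartite matching approach," in *Proc. of IEEE Conference on Decision and Control (CDC)*, 2017.

[2] P. You, J. Z. F. Pang, and S. H. Low, "Online station assignment for electric vehicle battery swapping," *IEEE Transactions on Intelligent Transportation Systems*, 2022.

[3] M. C. Cooper and S. Živný, "Hybrid tractability of valued constraint problems," *Artificial Intelligence*, vol. 175, 2011. See also arXiv:1008.4071, Section 5.5.

[4] M. C. Cooper and S. Živný, "Tractable triangles and cross-free convexity in discrete optimisation," *Journal of Artificial Intelligence Research*, vol. 44, 2012, Section 4.2. arXiv:1401.5855.

[5] W. A. Horn, "Minimizing average flow time with parallel machines," *Operations Research*, vol. 21, no. 3, pp. 846–847, 1973.

[6] J. Bruno, E. G. Coffman, Jr., and R. Sethi, "Scheduling independent tasks to reduce mean finishing time," *Communications of the ACM*, vol. 17, no. 7, pp. 382–387, 1974.

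[7] J. Fakcharoenphol, B. Laekhanukit, and D. Nanongkai, "Faster algorithms for semi-matching problems," arXiv:1004.3363, 2010.

[8] N. J. A. Harvey, R. E. Ladner, L. Lovász, and T. Tamir, "Semi-matchings for bipartite graphs and load balancing," *Journal of Algorithms*, vol. 59, no. 1, pp. 53–78, 2006.

[9] H. W. Kuhn, "The Hungarian method for the assignment problem," *Naval Research Logistics Quarterly*, vol. 2, no. 1–2, pp. 83–97, 1955.

[10] G. Demange, D. Gale, and M. Sotomayor, "Multi-item auctions," *Journal of Political Economy*, vol. 94, no. 4, pp. 863–872, 1986.
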